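# A Short Proof of the Burer–Letchford Facet Theorem for Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Letchford studied a convex set $QPB_n$ associated with box-constrained quadratic programming. They showed that a Boros–Hammer inequality that induces a facet of the Boolean quadric polytope also induces a facet of $QPB_n$ exactly when its defining vector has entries in $\{0,\pm1\}$. This requires $n\ge2$, a hypothesis that they leave unstated. We give a short, self-contained proof. One variance calculation gives both validity and necessity, and sufficiency needs no construction of tight points. For these Boros–Hammer facets, the proof also gives the exact dimension of the induced face of $QPB_n$ and the best possible coefficients for the diagonal variables.

**Keywords:** non-convex quadratic programming — Boolean quadric polytope — Boros–Hammer inequalities — facets.

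## 1 Introduction

Minimising a quadratic function over the box $[0,1]^n$ is a basic $\mathcal{NP}$-hard problem of global optimisation. Once each product $x_ix_j$ is given its own variable $y_{ij}$, the problem becomes that of minimising a linear function over

$$QPB_n=\operatorname{conv}\left\{(x,y):\ x\in[0,1]^n,\ y_{ij}=x_ix_j\ (1\le i\le j\le n)\right\}.$$

The binary counterpart of this set, which has no variables $y_{ii}$, is the *Boolean quadric polytope* of Padberg [7]:

$$BQP_n=\operatorname{conv}\left\{(x,y):\ x\in\{0,1\}^n,\ y_{ij}=x_ix_j\ (1\le i<j\le n)\right\}.$$

Many facets of $BQP_n$ are known, and one would like to know which of them give facets of $QPB_n$. Burer & Letchford [3, Theorem 5] answered this explicitly for the large family of *Boros–Hammer* inequalities. Our aim is to prove their theorem more simply.

The main idea is that a Boros–Hammer inequality with defining vector $v$ is the sum of another valid inequality and, for each $i$, the inequality $y_{ii}\le x_i$ taken $v_i^2-|v_i|$ times. These multipliers all vanish precisely when $v\in\{0,\pm1\}^n$, which is the condition in the theorem.

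The paper is organised as follows. Section 2 recalls the theorem and related work. Section 3 contains the whole proof. Section 4 gives two by-products, one of which is the general facet criterion of [3], and Section 5 concludes. We assume only linear algebra, the definition of a facet, and the mean and variance of a binomial distribution.

## 2 Background from the Literature

### 2.1 The Boros–Hammer inequalities

Let $v\in\mathbb Z^n$ and $s\in\mathbb Z$, and write $\ell(x)=v^Tx+s$. At a binary point, $\ell$ is an integer, so $\ell(\ell-1)\ge0$. Expanding and using $x_i^2=x_i$ gives the following inequality for $BQP_n$, due to Boros & Hammer [2]:

$$\sum_{i=1}^n v_i(v_i+2s-1)x_i+2\sum_{i<j}v_iv_jy_{ij}\ \ge\ s(1-s).\tag{1}$$

It is said to be of *cut type* when $v\in\{0,\pm1\}^n$. Yajima & Fujie [8] showed that the cut-type inequalities are valid for $QPB_n$. For a recent study of (1) in continuous problems, see Dey *et al.* [5].

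### 2.2 The theorem of Burer and Letchford

Theorem 5 of [3] says that, when (1) induces a facet of $BQP_n$, being of cut type is necessary and sufficient for it to induce a facet of $QPB_n$.

The proof in [3], which is the only one we know of, has four stages.

- Validity is obtained by showing that $QPB_n$ projects onto $BQP_n$ (Proposition 5 and Corollary 1).
- A rounding lemma, applied repeatedly, and a count of affinely independent points give a general facet criterion (Lemma 6 and Theorem 4).
- The criterion is restated in terms of $2n$ vertices of $BQP_n$ (Corollary 2).
- A case analysis of these vertices gives necessity. For sufficiency they must be constructed, and this is left to the reader.

The last construction is impossible when $n=1$. The facets of $BQP_1$ are given by $x_1\ge0$ and $x_1\le1$, and each of these is tight at just one point of the two-dimensional set $QPB_1$. Yet $v_1=s=1$ gives the cut-type inequality $2x_1\ge0$. So, for $n=1$, necessity is vacuous and sufficiency is false. We prove the theorem for every $n\ge2$.

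### 2.3 Sources of the ideas

No result from the literature is used in Section 3, but several ideas are borrowed. The treatment of valid inequalities as non-negative polynomials follows Boros & Hammer [2]. The importance of the equations $y_{ii}=x_i$, and of edges of the box, was recognised by Burer & Letchford [3]. They also multiply an equation by a variable, as we will, in their analysis of the psd inequalities. Averaging over binomial variables is Bernstein's classical device, and de Klerk & Laurent [4] applied it to polynomial optimisation over the box.

## 3 Proof of the Facet Theorem

### 3.1 Inequalities as polynomials

A *quadratic* will mean a real polynomial in $x$ of degree at most two. It is *multilinear* if it has no terms $x_i^2$. Substituting $x_ix_j$ for $y_{ij}$ identifies affine functions of $(x,y)$ with quadratics, and an inequality is valid for $QPB_n$ exactly when its slack is non-negative on the box. The zeros of the slack in the box will be called its *roots*.

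The face induced by a valid inequality is the convex hull of the points $(x,y)$ that correspond to roots. If it is non-empty, its co-dimension is therefore the dimension of the space of quadratics that vanish at all roots. The same holds for $BQP_n$, with multilinear quadratics and binary roots. Both sets are full-dimensional, since no non-zero quadratic vanishes on $[0,1]^n$, and no non-zero multilinear one vanishes on $\{0,1\}^n$. So facets are the faces of co-dimension 1. In particular:

> $(*)$ If $f$ is the slack of an inequality inducing a facet of $BQP_n$, then $f\neq0$, $f$ has a binary root, and every multilinear quadratic that vanishes at all binary roots of $f$ is a scalar multiple of $f$.

For the rest of this section, $f$ is the slack of (1). We put

$$r_i(x)=x_i(1-x_i),\qquad c_i=v_i^2-|v_i|.$$

Thus $r_i$ is the slack of $y_{ii}\le x_i$, and $c_i\ge0$, with equality exactly when $v_i\in\{0,\pm1\}$. Expanding shows that

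$$f=\ell(\ell-1)+\sum_{i=1}^n v_i^2\,r_i.\tag{2}$$

### 3.2 Two lemmas

The first lemma will give validity and necessity.

**Lemma 1** *On $[0,1]^n$, we have $f\ge\sum_i c_ir_i$.*

**Proof.** Fix $x\in[0,1]^n$. Let $B_1,\dots,B_n$ be independent binomial variables, where $B_i$ has $|v_i|$ trials and success probability $x_i$. The random integer $Z=s+\sum_i\operatorname{sgn}(v_i)B_i$ has mean $\ell$ and variance $\sum_i|v_i|r_i$. Hence

$$0\le \mathbb E[Z(Z-1)]=\ell(\ell-1)+\sum_i|v_i|\,r_i=f-\sum_ic_ir_i.\qquad\square$$

The second lemma will give sufficiency.

**Lemma 2** *Let $n\ge2$, and let (1) induce a facet of $BQP_n$. For each $i$, the box has an edge in the $i$th coordinate direction along which $f=c_it$, where $t$ is the distance from one end of the edge.*

**Proof.** Replacing $\ell$ by $1-\ell$ changes neither $f$ nor $c_i$, so we may assume that $v_i\ge0$.

We claim that some binary root $z$ has $\ell(z)=z_i$. By (2), $\ell\in\{0,1\}$ at every binary root. So, if the claim fails, the non-zero affine function $h=\ell+x_i-1$ vanishes at all binary roots. Choose $j\ne i$. The multilinear quadratic $x_jh+v_jr_j$ also vanishes at all binary roots, and it contains the term $(v_i+1)x_ix_j$. It and $h$ cannot both be scalar multiples of $f$, which contradicts $(*)$.

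Now move a distance $t$ from $z$ along the edge in direction $i$. Then $\ell=v_it$ if $z_i=0$, and $\ell=1-v_it$ if $z_i=1$. Either way, (2) gives

$$f=v_it(v_it-1)+v_i^2t(1-t)=c_it.\qquad\square$$

### 3.3 The theorem

We can now prove the theorem, in a slightly sharper form.

**Theorem 1** *Let $n\ge2$, let (1) induce a facet of $BQP_n$, and let $I=\{i:|v_i|\ge2\}$. Then (1) is valid for $QPB_n$ and induces a face of co-dimension $1+|I|$. In particular, it induces a facet of $QPB_n$ if and only if $v\in\{0,\pm1\}^n$.*

**Proof.** By Lemma 1, the inequality is valid, and $r_i$ vanishes at all roots of $f$ for each $i\in I$. The quadratics $f$ and $r_i$ $(i\in I)$ are linearly independent, since $f\ne0$ and only $r_i$ contains $x_i^2$. It remains to show that they span all quadratics $g$ that vanish at the roots of $f$.

Write such a $g$ as $g_0+\sum_{i=1}^n\mu_ir_i$, with $g_0$ multilinear. Then $g_0$ vanishes at the binary roots, so it is a multiple of $f$ by $(*)$. If $i\notin I$, then $c_i=0$, and the midpoint of the edge in Lemma 2 is a root. Evaluating $g$ there gives $\mu_i/4=0$, as required. $\square$

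## 4 Two By-Products

Nothing in this section is needed for Theorem 1.

### 4.1 Arbitrary facets of $BQP_n$

The general criterion of Burer & Letchford can be recovered in a few lines. The argument below is a probabilistic form of their rounding argument.

**Proposition 1** *Let $f$ be the slack of any inequality that induces a facet of $BQP_n$. The inequality is valid for $QPB_n$, and the following are equivalent for each $i$:*

*(a) some root has $0<x_i<1$;*

*(b) two binary roots differ in coordinate $i$ only;*

*(c) some root has $x_i$ as its only fractional coordinate.*

*If $I$ is the set of indices for which these conditions fail, then the induced face of $QPB_n$ has co-dimension $1+|I|$.*

**Proof.** Given $x\in[0,1]^n$, let $X$ be a random binary vector with independent coordinates and mean $x$. Since $f$ is multilinear, $f(x)=\mathbb E f(X)\ge0$. If $x$ is a root, then so is every value that $X$ takes with positive probability. Hence (a) implies (b). Since $f$ is affine in $x_i$, the midpoint of the two roots in (b) is a root. This gives (c), which clearly implies (a).

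Thus $r_i$ vanishes at all roots when $i\in I$, and the midpoint of an edge in direction $i$ is a root when $i\notin I$. Together with $(*)$, these are the only facts used to compute the co-dimension in Theorem 1. $\square$

So the face is a facet exactly when the conditions hold for every $i$. With (b), this is Corollary 2 of [3]. With (c), it is Theorem 4 of [3], which is phrased in terms of extreme points. (Every $a\in[0,1]^n$ gives an extreme point of $QPB_n$, since it is the only root of $\|x-a\|^2$.)

### 4.2 The best diagonal coefficients

In the $(x,y)$-space, Lemma 1 says that

$$\sum_{i=1}^n\big((2s-1)v_i+|v_i|\big)x_i+\sum_{i=1}^n\big(v_i^2-|v_i|\big)y_{ii}+2\sum_{i<j}v_iv_jy_{ij}\ \ge\ s(1-s)\tag{3}$$

is valid for $QPB_n$, for all $v\in\mathbb Z^n$ and $s\in\mathbb Z$. One could also derive (3) from the result of Yajima & Fujie [8], by taking a cut-type inequality in $\sum_i|v_i|$ variables and setting $|v_i|$ of them equal to $x_i$. This is analogous to *collapsing* for the cut polytope [6]. For $v=(-2,1,1)$ and $s=0$, inequality (3) is twice

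$$2x_1+y_{11}-2y_{12}-2y_{13}+y_{23}\ge0,$$

which is one of the *extended triangle* inequalities of Anstreicher & Puges [1].

Call an inequality a *lifting* of (1) if it is valid for $QPB_n$ and becomes (1) when each $y_{ii}$ is replaced by $x_i$.

**Proposition 2** *Let $n\ge2$, and let (1) induce a facet of $BQP_n$. Every lifting of (1) is the sum of (3) and non-negative multiples of the inequalities $x_i-y_{ii}\ge0$. If (1) is not of cut type, then no lifting induces a facet of $QPB_n$.*

**Proof.** Let $f$ be the slack of (1). The slack of a lifting has the form $g=f-\sum_i\mu_ir_i$. On the edge given by Lemma 2, validity means that $c_it\ge\mu_it(1-t)$. Dividing by $t$ and letting $t\to0$ gives $\mu_i\le c_i$, which proves the first assertion.

It follows that $g(x)\ge\mathbb E[Z(Z-1)]$ on the box, with $Z$ as in Lemma 1. Suppose that $|v_i|\ge2$. If $0<x_i<1$, then $Z$ takes at least three values with positive probability, so $g(x)>0$. Hence $r_i$ vanishes at every root of $g$. Since $f\neq0$, the quadratics $g$ and $r_i$ are linearly independent, and the face has co-dimension at least 2. $\square$

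The second assertion is not vacuous. The hypermetric inequality with coefficient vector $(2,1,1,-1,-1,-1)$ induces a facet of the cut polytope on six nodes [6]. Under the standard linear isomorphism between that polytope and $BQP_5$ (the *covariance map* [6]), it becomes (1) with $v=(2,1,1,-1,-1)$ and $s=0$.

## 5 Concluding Remarks

For $n\ge2$, the behaviour in $QPB_n$ of a Boros–Hammer facet of $BQP_n$ is governed by the numbers $v_i^2-|v_i|$. Each positive one lowers the dimension of the face by one, and its value is the largest multiple of $x_i-y_{ii}$ that can be subtracted from the slack.

Burer & Letchford [3, Section 7] asked whether a facet of $BQP_n$ that fails to give a facet of $QPB_n$ can be strengthened until it does. If strengthening is understood as lifting, Proposition 2 and the example after it show that this is not always possible. It would be interesting to determine the best liftings of facets outside the Boros–Hammer family.
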